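\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IP}{\mathcal{P}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\para}[1]{\vspace{.5em}\noindent\textbf{#1}~}

\begin{document}

\title{A Short Proof of the Lower Bound for Functional Liftings with
Laplacian Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Lower Bound for Liftings with Laplacian Regularization}
\institute{}
\maketitle

\begin{abstract}
Vogt and Lellmann introduced a convex lifting of vectorial variational
problems with Laplacian regularization and showed that, on twice continuously
differentiable functions, it never exceeds the original energy.
We give a simpler proof, which uses neither a chain rule expansion nor
integration by parts. Concavity of the test function makes a certain integral
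over translates of the unknown maximal at zero translation, and the bound
follows from the second derivative test.
The argument also covers functions with locally integrable Laplacian and values
in a compact convex set, as well as discretizations by symmetric graph
Laplacians.

\keywords{variational methods \and functional lifting \and convex relaxation
\and Laplacian regularization \and Kato's inequality.}
\end{abstract}

% ==============================================================================

\section{Introduction}

Given a bounded open set $\Omega \subset \R^d$ and a bounded range
$\Gamma \subset \R^s$, we are interested in energies
\begin{equation}\label{eq:F}
    F(u) = \int_\Omega f(x,u(x),\Delta u(x))\,dx,
    \qquad u \in C^2(\Omega;\Gamma),
\end{equation}
where $\Delta$ acts on each component and
$f\colon \Omega\times\Gamma\times\R^s \to \R$ is convex in its third argument.
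A typical instance is curvature-regularized image registration
\cite{fischer2003}, whose data term makes $F$ \emph{non-convex}.

Vogt and Lellmann \cite{vogt2019} associate with $F$ a convex \emph{lifted}
functional $\mathcal{F}$ on measure-valued functions. A function $u$ is
represented by the family of Dirac masses
$\delta_u\colon x \mapsto \delta_{u(x)}$. The main result relating the two
functionals is the inequality
\begin{equation}\label{eq:main}
    \mathcal{F}(\delta_u) \leq F(u)
\end{equation}
of \cite[Prop.~1]{vogt2019}. It ensures that the optimal value of the convex
problem is a lower bound for that of the non-convex one. This note simplifies
its proof.

\para{First-order liftings}
The construction descends from the calibration method \cite{alberti2003} and
the convex relaxations derived from it \cite{pock2010}. Measure-valued liftings
of vectorial first-order problems are analyzed in
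\cite{lavenant2023,bostelmann2026}. In first order, the analogue of
\eqref{eq:main} is obtained by differentiating the test function once along the
graph of $u$ and integrating \cite[Lemma~4.1]{bostelmann2026}.

\para{Second-order liftings}
A lifting of the discretized absolute Laplacian was given in
\cite{loewenhauser2018}, and \cite{vogt2019} supplies the continuous model.
The proof of \eqref{eq:main} there follows the first-order pattern. For a test
function $p(x,z)$, it expands $\Delta[p(x,u(x))]$ into four terms and removes
the total Laplacian by the divergence theorem. A second expansion and a second
use of the divergence theorem eliminate the mixed derivatives
$\nabla_x\nabla_z p$. What is left over is a quadratic expression in
$\nabla u$, whose sign is that of the Hessian $D_z^2p$.

The later framework \cite{vogt2020} aims at agreement of the lifted and
original energies on graphs. It is more elaborate: it combines an integral
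representation theorem for generalized Benamou--Brenier functionals with a
second-order continuity equation involving an auxiliary matrix-valued measure.

\para{Kato-type inequalities}
The estimate behind \eqref{eq:main} is an $x$-dependent form of the inequality
$\Delta[\varphi(u)] \leq \langle\nabla\varphi(u),\Delta u\rangle$ for concave
$\varphi$, which is associated with Kato \cite{kato1972}. We borrow two
classical ideas. The first is to derive such inequalities from a tangent plane
instead of the Hessian, as is customary for graph Laplacians and for the
C\'ordoba--C\'ordoba inequality \cite{cordoba2003}. The second is to move the
two occurrences of $x$ in $p(x,u(x))$ independently, in the spirit of doubling
of variables \cite{kruzhkov1970}. Within the lifting literature, the closest
precursor known to us is the use of Jensen's inequality on a finite-difference
stencil in \cite[Prop.~2]{vogt2019}.

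\para{Contribution}
In Section~\ref{sec:continuous}, we prove \eqref{eq:main} in the generality of
\cite{vogt2019} by using concavity \emph{before} differentiating. The
quantities $\nabla u$, $\nabla_x\nabla_z p$ and $D^2_zp$ then never arise, so
nothing has to be cancelled. This proof is complete in itself.

The remaining results are complements. For compact convex $\Gamma$, the argument
only needs $\Delta u \in L^1_{\mathrm{loc}}$. In Section~\ref{sec:discrete}, we
apply it to symmetric graph Laplacians and non-smooth test functions. There we
also combine the other two propositions of \cite{vogt2019} into a single chain
of implications.

% ==============================================================================

\section{A translation argument for second-order liftings}

\subsection{Continuous formulation}\label{sec:continuous}

Write $\IP(\Gamma)$ for the Borel probability measures on $\Gamma$, and let
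$f^*(x,z,g) := \sup_{\xi\in\R^s} \langle g,\xi\rangle - f(x,z,\xi)$.
For $\mat{u}\colon\Omega\to\IP(\Gamma)$, the lifting of \cite{vogt2019} is
\begin{equation}\label{eq:lifted}
    \mathcal{F}(\mat{u}) := \sup_{(p,q)\in X} \int_\Omega\int_\Gamma
    \bigl(\Delta_x p(x,z) + q(x,z)\bigr)\,d\mat{u}_x(z)\,dx .
\end{equation}
Here, $X$ consists of all $p \in C_c^2(\Omega\times\Gamma)$ and integrable
$q\colon\Omega\times\Gamma\to\R$ such that
\begin{align}
    &z\mapsto p(x,z) \text{ is concave}
    &&\text{for all } x\in\Omega, \label{eq:concave}\\
    &q(x,z) + f^*(x,z,\nabla_z p(x,z)) \leq 0
    &&\text{for all } (x,z)\in\Omega\times\Gamma. \label{eq:fstar}
\end{align}

\para{Conventions}
We spell out what is implicit in these definitions. The function $p$ is $C^2$
on a neighborhood of $\Omega\times\Gamma$. Of its support we only use that $p$
and its derivatives vanish on $(\Omega\setminus K)\times\Gamma$ for some
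compact $K\subset\Omega$, and we set $p(x,\cdot) := 0$ for $x\notin\Omega$.
Concavity in the usual sense presupposes that $\Gamma$ is convex; other ranges
are covered by Remark~\ref{rem:nonconvex}. The integrals in \eqref{eq:F} and
\eqref{eq:lifted} are understood to exist, possibly with infinite values.
In $\Delta_x p(x,u(x))$, the derivative is taken before $u(x)$ is inserted.

\begin{proposition}\label{prop:main}
    Suppose that $f(x,z,\xi)$ is measurable in $(x,z)$ and convex in $\xi$.
    Then every $u\in C^2(\Omega;\Gamma)$ satisfies
    $\mathcal{F}(\delta_u)\leq F(u)$.
\end{proposition}

\begin{proof}
    Fix $(p,q)\in X$ and put $g(x) := \nabla_z p(x,u(x))$. For $h\in\R^d$ near
    $0$, define
    \begin{equation}\label{eq:psi}
        \Psi(h) := \int_K p(x,u(x+h)) - \langle g(x),u(x+h)\rangle\,dx .
    \end{equation}
    The concave function $z\mapsto p(x,z)-\langle g(x),z\rangle$ has zero
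    gradient at $z=u(x)$, so it is maximal there. Hence, $\Psi$ is maximal at
    $h=0$. Translating the variable of integration in the first term gives
    \begin{equation}\label{eq:shift}
        \Psi(h) = \int_\Omega p(x-h,u(x))\,dx
                - \int_K \langle g(x),u(x+h)\rangle\,dx .
    \end{equation}
    We may differentiate twice under these integrals: the integrands and their
    first two $h$-derivatives are continuous in $(x,h)$, and only a fixed
    compact subset of $\Omega$ contributes. By the second derivative test,
    \begin{equation}\label{eq:test}
        \int_\Omega \Delta_x p(x,u(x)) - \langle g(x),\Delta u(x)\rangle\,dx
        = \Delta\Psi(0) \leq 0 .
    \end{equation}
    Moreover, \eqref{eq:fstar} and the definition of $f^*$ give
    \begin{equation}\label{eq:fenchel}
        q(x,u(x)) + \langle g(x),\Delta u(x)\rangle \leq f(x,u(x),\Delta u(x)).
    \end{equation}
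    Integrate \eqref{eq:fenchel}, add \eqref{eq:test}, and take the supremum
    over $(p,q)$.
    \qed
\end{proof}

\begin{remark}\label{rem:nonconvex}
    If $\Gamma$ is not convex, \eqref{eq:concave} can be read as
    $D_z^2p\leq 0$ on $\Omega\times\Gamma$, which is the form in which it is
    used in \cite{vogt2019}. Since $u(x+h)-u(x) = O(|h|)$ uniformly on $K$,
    Taylor's formula in $z$ then gives $\Psi(h)\leq\Psi(0)+o(|h|^2)$. This
    still implies $\Delta\Psi(0)\leq0$, and the rest of the proof is unchanged.
\end{remark}

\para{Less regular functions}
In \eqref{eq:shift}, derivatives fall on $u$ only in a linear expression. They
may therefore be taken in the sense of distributions.

\begin{proposition}\label{prop:weak}
    If $\Gamma$ is compact and convex, Proposition~\ref{prop:main} extends to
    all measurable $u\colon\Omega\to\Gamma$ whose distributional Laplacian
    belongs to $L^1_{\mathrm{loc}}(\Omega;\R^s)$.
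\end{proposition}

\begin{proof}
    Now $g$ is bounded and measurable. As before, $\Psi$ is maximal at $0$ and
    the first term in \eqref{eq:shift} is $C^2$ in $h$. By Fubini's theorem,
    the second integral has the distributional Laplacian
    $h\mapsto\int_K\langle g(x),\Delta u(x+h)\rangle\,dx$. Since translations
    are continuous in $L^1$, both $\Psi$ and $\Delta\Psi$ are continuous near
    $0$. If $\Delta\Psi(0)$ were positive, then for small $\varepsilon>0$ the
    function $\Psi(h)-\varepsilon|h|^2$ would be subharmonic near $0$ with a
    strict maximum at $0$, contradicting the mean value inequality. Thus
    \eqref{eq:test} holds, and we conclude by \eqref{eq:fenchel}.
    \qed
\end{proof}

\para{The inequality can be strict}
For the functional \eqref{eq:lifted}, the assumptions of
Proposition~\ref{prop:main} do not imply equality. Take $\Omega=(0,1)$,
$\Gamma=[-1,1]$ and $f(x,z,\xi)=(1-z^2)|\xi|$. Condition \eqref{eq:fstar} reads
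$q\leq0$ and $|\partial_zp|\leq1-z^2$. The monotone function
$\partial_zp(x,\cdot)$ vanishes at $z=\pm1$, so $p$ does not depend on $z$.
Consequently, $\mathcal{F}(\delta_u)=0$ for every $u$, whereas $F(u)=8/5$ for
$u(x)=x^2$.

\subsection{Connection to the discretized model}\label{sec:discrete}

The test functions in the numerical scheme of \cite{vogt2019} are piecewise
linear in $z$, so the second-order chain rule is not available for them. The
translation argument carries over, with the change of variables replaced by an
exchange of summation indices.

\para{Discretization}
On grid points $X^1,\dots,X^N\in\Omega$, consider a graph Laplacian
\begin{equation}\label{eq:graph}\textstyle
    (\Delta v)^i := \sum_k w_{ik}(v^k-v^i), \qquad w_{ik}=w_{ki}\geq0 .
\end{equation}
An example is the five-point stencil, with missing neighbors omitted at the
boundary. We call $g\in\R^s$ a \emph{supergradient} of
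$p\colon\Gamma\to\R$ at $z$ if $p(t)-p(z)\leq\langle g,t-z\rangle$ for all
$t\in\Gamma$.

\begin{proposition}\label{prop:discrete}
    Let $\Delta$ be as in \eqref{eq:graph}, and let
    $p^i,q^i\colon\Gamma\to\R$ for $i=1,\dots,N$. Suppose that, at every
    $z\in\Gamma$, each $p^i$ has a supergradient $g$ with
    $q^i(z)+f^*(X^i,z,g)\leq0$. Then, for all $u^1,\dots,u^N\in\Gamma$,
    \begin{equation}
        \sum_i \bigl((\Delta p)^i+q^i\bigr)(u^i)
        \leq \sum_i f\bigl(X^i,u^i,(\Delta u)^i\bigr).
    \end{equation}
\end{proposition}

\begin{proof}
    Let $g^i$ be such a supergradient of $p^i$ at $u^i$. By the symmetry of $w$,
    \[
        \sum_i(\Delta p)^i(u^i)
        = \sum_{i,k}w_{ik}\bigl(p^i(u^k)-p^i(u^i)\bigr)
        \leq \sum_i\langle g^i,(\Delta u)^i\rangle .
    \]
    The claim follows from
    $q^i(u^i)+\langle g^i,(\Delta u)^i\rangle\leq f(X^i,u^i,(\Delta u)^i)$.
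    \qed
\end{proof}

On a triangulated convex range, the gradient of a concave piecewise linear
function on a simplex is a supergradient at every point of that simplex. Hence,
the hypothesis holds when concavity is imposed and \eqref{eq:fstar} is enforced
simplex by simplex, as in \cite[Sect.~2.3]{vogt2019}.

\para{The absolute Laplacian}
Let $\Gamma$ be a convex polytope with non-empty interior, triangulated into
$s$-simplices $S_1,\dots,S_M$. By a \emph{facet} we mean an $(s-1)$-dimensional
face of one of these simplices. Fix a norm $\|\cdot\|$ on $\R^s$ with dual norm
$\|\cdot\|_*$. For a stencil with $m$ neighbors, the discretization-first
lifting of $\|\Delta u\|$ \cite{loewenhauser2018,vogt2019} has condition (a)
below as its dual constraint. Its equivalence with (b) and (c) is the content
of \cite[Props.~2 and~3]{vogt2019}. We keep the special choices of points and
the reduction to one dimension from there, and close the circle with a
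supergradient.

\begin{proposition}\label{prop:K}
    In this setting, let $m\geq2$, and let $p\colon\Gamma\to\R$ be continuous
    and affine on each $S_j$, with gradient $g^j$. The following are equivalent:
    \begin{enumerate}
    \item[(a)] $\sum_{l=1}^m(p(t^l)-p(t^0))\leq\|\sum_{l=1}^m(t^l-t^0)\|$ for
        all $t^0,\dots,t^m\in\Gamma$.
    \item[(b)] $p$ is concave and $1$-Lipschitz with respect to $\|\cdot\|$.
    \item[(c)] The following constraints hold, one for each facet:
        $\langle g^k-g^j,n\rangle\leq0$ for an inner facet with normal $n$
        pointing from $S_j$ to $S_k$, and $\|g^j\|_*\leq1$ for a facet of $S_j$
        contained in $\partial\Gamma$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    Assume (a). Choosing $t^l=t^0$ for $l\geq2$ gives the Lipschitz bound.
    Choosing $t^0=\frac12(t^1+t^2)$ and $t^l=t^0$ for $l\geq3$ gives midpoint
    concavity, hence concavity by continuity. This is (b). In turn, (b) implies
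    (c), because the Lipschitz bound controls every $g^j$ and the slope of a
    concave function cannot increase along a segment normal to a facet.

    Assume (c), and let $t^0$ be interior to a simplex on which $p$ has
    gradient $g$. For all $v$ outside a finite union of proper subspaces, the
    line $t^0+\R v$ misses all faces of dimension at most $s-2$. Such a line
    enters $\Gamma$ through a boundary facet, so the slope of
    $\tau\mapsto p(t^0+\tau v)$ is initially at most $\|v\|$. It then crosses
    inner facets transversally. At each crossing, $g^k-g^j$ is a multiple of
    $n$ by continuity of $p$, and a non-positive one by (c), so the slope does
    not increase. Therefore,
    \[
        \langle g,v\rangle\leq\|v\|
        \qquad\text{and}\qquad
        p(t)-p(t^0)\leq\langle g,t-t^0\rangle
    \]
    for all $t\in\Gamma$ on the line. By density, both inequalities hold for
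    all $v\in\R^s$ and $t\in\Gamma$. Summing the second over $t=t^1,\dots,t^m$
    and applying the first gives (a) for this $t^0$, and hence for all $t^0$ by
    continuity.
    \qed
\end{proof}

% ==============================================================================

\section{Conclusion}

The inequality $\mathcal{F}(\delta_u)\leq F(u)$ of Vogt and Lellmann follows
from the definition of $f^*$ and the second derivative test for the single
function \eqref{eq:psi}. Their computation also identifies the gap in
\eqref{eq:test} as a Hessian term, but the inequality does not require this
information. Doing without it shortens the proof, and lets the same argument
handle locally integrable Laplacians on compact convex ranges as well as
symmetric graph Laplacians. We have not addressed how to recover a minimizer of
$F$ from a minimizer of $\mathcal{F}$.

% ==============================================================================

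\begin{thebibliography}{11}

\bibitem{alberti2003}
Alberti, G., Bouchitt\'e, G., Dal~Maso, G.: The calibration method for the
Mumford-Shah functional and free-discontinuity problems. Calc. Var. Partial
Differ. Equ. \textbf{16}(3), 299--333 (2003)

\bibitem{bostelmann2026}
Bostelmann, J., Saier, S., Lellmann, J.: Young measures for sublabel-accurate
lifting methods beyond TV regularization. arXiv:2612.34592 (2026)

\bibitem{cordoba2003}
C\'ordoba, A., C\'ordoba, D.: A pointwise estimate for fractionary derivatives
with applications to partial differential equations. Proc. Natl. Acad. Sci. USA
\textbf{100}(26), 15316--15317 (2003)

\bibitem{fischer2003}
Fischer, B., Modersitzki, J.: Curvature based image registration. J. Math.
Imaging Vis. \textbf{18}(1), 81--85 (2003)

\bibitem{kato1972}
Kato, T.: Schr\"odinger operators with singular potentials. Israel J. Math.
\textbf{13}, 135--148 (1972)

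\bibitem{kruzhkov1970}
Kru\v{z}kov, S.N.: First order quasilinear equations in several independent
variables. Math. USSR Sb. \textbf{10}(2), 217--243 (1970)

\bibitem{lavenant2023}
Lavenant, H.: Lifting functionals defined on maps to measure-valued maps via
optimal transport. arXiv:2309.02260 (2023)

\bibitem{loewenhauser2018}
Loewenhauser, B., Lellmann, J.: Functional lifting for variational problems
with higher-order regularization. In: Imaging, Vision and Learning Based on
Optimization and PDEs, pp. 101--120. Springer (2018)

\bibitem{pock2010}
Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of
variational models with convex regularization. SIAM J. Imaging Sci.
\textbf{3}(4), 1122--1145 (2010)

\bibitem{vogt2020}
Vogt, T., Haase, R., Bednarski, D., Lellmann, J.: On the connection between
dynamical optimal transport and functional lifting. arXiv:2007.02587 (2020)

\bibitem{vogt2019}
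Vogt, T., Lellmann, J.: Functional liftings of vectorial variational problems
with Laplacian regularization. In: Scale Space and Variational Methods in
Computer Vision (SSVM 2019), pp. 559--571. Springer (2019). arXiv:1904.00898

\end{thebibliography}

\end{document}
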